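# A Short Proof of Exponential Lower Bounds for Threshold Circuits of Sub-Linear Depth and Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy of a threshold circuit is the largest number of gates that output one on a common input. Uchizawa and Abe proved that if a threshold circuit $C$ on $2n$ variables has size $s$, depth $d$, energy $e$ and weight $w$, then its communication matrix satisfies $\log(rk(M_C)) \le ed(\log s+\log w+\log n)$. We give a short, self-contained proof. Since any product of more than $e$ distinct gates is identically zero, every column of $M_C$ is a polynomial of degree at most $ed$ in a fixed set of at most $snw$ Boolean functions. Counting monomials gives the inequality.

The proof works over every field and for every $e\ge 1$. It also applies directly to discretized ReLU and sigmoid circuits, for which it improves the known bound $O(ed(\log s+\log w+\log n)^3)$ to $ed(\log s+\log w+\log n)$.

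## 1 Introduction

**Background.** Only a small fraction of the neurons in the brain are active at a time. To study what this sparsity costs in computational power, Uchizawa, Douglas and Maass [7] introduced the energy complexity of threshold circuits. Uchizawa and Takimoto [8] showed that circuits of depth $d$ and energy $e$ need size $2^{\Omega(n/e^d)}$ for the Inner-Product function. Uchizawa [4] obtained an exponential bound for parity when the depth and energy are constant.

These bounds deteriorate quickly as the depth grows. Uchizawa and Abe [5, 6] overcame this with an upper bound on the logarithm of the rank that is linear in both depth and energy. Theirs is the only earlier proof we know of, and our comparisons refer to the arXiv version of [5]. That proof has four steps.

1. Split the communication matrix according to the *internal representation*, that is, the set of active gates, and count the representations.
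2. For each representation, freeze the inputs that a gate receives from other gates. Bound the rank of a conjunction of frozen gates by a partition into rectangles.
3. Express the matrix of each representation as a Hadamard product of truncated inclusion-exclusion sums. This identity is verified by a case analysis at the first level where the assumed and actual representations differ.
4. Multiply the estimates, and absorb the constants by assuming that $e$ is large enough.

**Our Results for Threshold Circuits.** We give a shorter proof of their theorem. Let $rk(M_C)$ be the rank of the communication matrix of $C$ over an arbitrary field $\mathbb F$.

**Theorem 1.** *Let $s,d\ge 2$ and $e,w\ge 1$. Every threshold circuit $C$ on $2n$ variables with size $s$, depth $d$, energy $e$ and weight $w$ satisfies*
$$\log(rk(M_C))\le ed(\log s+\log w+\log n). \tag{1}$$

Theorem 1 of [5] is the case $\mathbb F=\mathbb F_2$ and $e\ge 10$.

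Step 3 above is delicate because frozen gates need not respect the energy bound on inputs where the assumed representation is wrong. We multiply the actual gates instead, and their long products simply vanish. We also treat all functions of the first $l$ levels together, as a single space $A_l$. This space is closed under multiplication, so the whole argument reduces to
$$A_l\subseteq (A_{l-1}V)^e=A_{l-1}V^e$$
for a fixed space $V$ of dimension at most $snw+1$. There are no representations to count, no rectangles and no truncated sums to verify.

We retain two ideas from earlier work. Viewing the lower gates as a shift of the threshold comes from [5]. Using the fact that a small-weight linear form takes few values goes back at least to Hajnal *et al.* [1]. Our tools are standard: low-degree interpolation on vectors with few ones is folklore, and counting monomials to bound a dimension or a rank appears, for example, in Smolensky [3] and in Nisan and Wigderson [2].

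The short proof also gives the best possible exponent of $s$, once the output gate is treated separately. The matching circuit is essentially the one constructed in [5].

**Theorem 2.** *Let $e\ge1$, $d\ge2$ and $z=e(d-1)$. Every threshold circuit $C$ on $2n$ variables with size $s$, depth $d$, energy $e$ and weight $w$ satisfies*
$$rk(M_C)\le (nw+1)(snw+1)^z.$$
*If $z$ divides $n$, some threshold circuit of depth $d$, energy $e$ and weight $n/z$ has $rk(M_C)=2^n\ge (s/z)^z$, where $s$ is its size.*

**Our Result for Discretized Circuits.** For discretized circuits, such as ReLU and sigmoid circuits, Uchizawa and Abe obtain $\log(rk(M_C))=O(ed(\log s+\log w+\log n)^3)$. They simulate each gate by a binary search built from threshold gates. Our argument needs no simulation and removes the cube.

**Theorem 3.** *Under the conditions on $s,d,e,w$ in Theorem 1, Eq. (1) also holds for discretized circuits with arbitrary activation functions.*

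**Organization.** Section 2 fixes notation and recalls two elementary facts. Section 3 proves Theorem 1. Sections 4 and 5 adapt that proof to Theorems 2 and 3, and Section 6 concludes.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Logarithms are to base two, with $\log 0=-\infty$. The symbol $[\![\mathrm P]\!]$ equals one if the statement $\mathrm P$ holds, and zero otherwise.

### 2.1 Circuit Model

#### 2.1.1 Threshold Circuits

A *threshold circuit* $C$ is a directed acyclic graph. Its sources are Boolean variables $\mathbf x=(x_1,\dots,x_n)$ and $\mathbf y=(y_1,\dots,y_n)$, and its other nodes are gates. A gate $g$ has a threshold $t_g$, integer weights $w^x_{i,g}$ and $w^y_{i,g}$ for the variables, and an integer weight $w_{h,g}$ for each gate $h$ feeding it. We separate the direct contribution of $\mathbf x$ from everything else:
$$p_g=\sum_{i=1}^n w^x_{i,g}x_i,\qquad q_g=t_g-\sum_{i=1}^n w^y_{i,g}y_i-\sum_h w_{h,g}\,h(\mathbf x,\mathbf y).$$
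The output of $g$ is then $g(\mathbf x,\mathbf y)=[\![p_g\ge q_g]\!]$. The circuit computes the output of a designated gate $g^{\mathrm{clf}}$.

The *level* of a gate is the length of a longest path to it from a variable. The four complexity measures are:

- the *size* $s$, the number of gates;
- the *depth* $d$, the level of $g^{\mathrm{clf}}$;
- the *energy* $e$, the largest number of gates that output one on a common input;
- the *weight* $w$, the largest absolute value of a weight.

#### 2.1.2 Discretized Circuits

In a *discretized circuit*, each gate $g$ outputs $\varphi_g(p_g-q_g)$ for some function $\varphi_g:\mathbb R\to\mathbb R$, and $g^{\mathrm{clf}}$ remains a threshold gate. The energy now counts the gates with non-zero output. For weight $w$, we require only that the $w^x_{i,g}$ be integers of absolute value at most $w$.

This includes the discretized circuits of [5] with $\beta$-bit fixed-point numbers, whose weight is defined there as $2^{2\beta}$. Indeed, after the fixed-point unit is absorbed into $\varphi_g$, their weights are integers of absolute value at most $2^\beta$.

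### 2.2 Communication Matrix and its Rank

The *communication matrix* of $C$ is given by $M_C[\mathbf a,\mathbf b]=g^{\mathrm{clf}}(\mathbf a,\mathbf b)$ for $\mathbf a,\mathbf b\in\{0,1\}^n$. We regard its columns as functions $\{0,1\}^n\to\mathbb F$, so that $rk(M_C)$ is the dimension of their span.

For linear spaces $U$ and $V$ of such functions, let $UV$ be the span of the pointwise products $uv$ with $u\in U$ and $v\in V$. This product is commutative and associative, and it preserves inclusions. We write $V^k$ for the product of $k$ copies of $V$.

**Fact 1.** *A function whose value is determined by $\{0,1\}$-valued functions $h_1,\dots,h_m$ is a linear combination of the products $\prod_{i\in S}h_i$ with $S\subseteq[m]$, the empty product being $1$.*

Indeed, it is a linear combination of the indicators $\prod_{i\in S}h_i\prod_{i\notin S}(1-h_i)$, which we can multiply out.

**Fact 2.** *If $N,k\ge2$, then $[N]$ has at most $N^k$ subsets of size at most $k$.*

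To see this, map each sequence in $[N]^k$ to its set of entries. Every non-empty set of size at most $k$ is hit, and $\{1,2\}$ is hit at least twice, which pays for the empty set.

## 3 Lower Bound for Threshold Circuits

**Theorem 4 (Theorem 1 restated).** *Let $s,d\ge2$ and $e,w\ge1$. Every threshold circuit $C$ on $2n$ variables with size $s$, depth $d$, energy $e$ and weight $w$ satisfies $rk(M_C)\le(snw)^{ed}$.*

We define a small space $V$ and show that every column of $M_C$ lies in $V^{ed}$.

**Proof.** Let $\Theta$ be the set of non-constant functions of $\mathbf x$ of the form $[\![p_g\ge t]\!]$, where $g$ is a gate and $t\in\mathbb R$. The values of $p_g$ are integers in an interval of length $\sum_i|w^x_{i,g}|\le nw$. Each gate therefore contributes at most $nw$ functions, and $|\Theta|\le snw$. Let $V$ be the span of $\Theta\cup\{1\}$.

Fix an assignment $\mathbf b$ to $\mathbf y$, so that every $g$ and $q_g$ becomes a function of $\mathbf x$. For $0\le l\le d$, let $A_l$ be the space of all functions $\{0,1\}^n\to\mathbb F$ whose value is determined by the outputs of the gates of level at most $l$. In particular, $A_0$ consists of the constants. Each $A_l$ contains $1$ and is closed under multiplication, so $A_lA_l=A_l$.

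Let $l\in[d]$, and let $g$ be a gate of level at most $l$. Since $q_g$ is determined by the gates of level at most $l-1$, summing over its finitely many values $t$ gives
$$g=\sum_t\,[\![q_g=t]\!]\cdot[\![p_g\ge t]\!]\ \in\ A_{l-1}V. \tag{2}$$

By Fact 1, $A_l$ is spanned by products of distinct gates of level at most $l$. A product of more than $e$ distinct gates is identically zero, because $C$ has energy $e$. The remaining products can be padded to exactly $e$ factors with $1\in A_{l-1}V$. Hence Eq. (2) gives
$$A_l\ \subseteq\ (A_{l-1}V)^e\ =\ A_{l-1}V^e. \tag{3}$$

Iterating Eq. (3), we obtain $A_d\subseteq V^{ed}$. The column of $M_C$ indexed by $\mathbf b$ is $g^{\mathrm{clf}}\in A_d$, and $V$ does not depend on $\mathbf b$. Thus every column lies in $V^{ed}$. Since $\theta^2=\theta$ for all $\theta\in\Theta$, this space is spanned by the products of at most $ed$ distinct members of $\Theta$. By Fact 2,
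$$rk(M_C)\le\dim V^{ed}\le\sum_{i=0}^{ed}\binom{snw}{i}\le(snw)^{ed}.\qquad\blacksquare$$

Exponential size bounds follow as in [5]. The equality function $\mathrm{EQ}_n=[\![\mathbf x=\mathbf y]\!]$ has the identity matrix. The matrix of the disjointness function $\mathrm{DISJ}_n=\prod_{i=1}^n(1-x_iy_i)$ is the $n$th Kronecker power of the invertible matrix $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$. Both have rank $2^n$.

**Corollary 5.** *If a circuit as in Theorem 4 computes $\mathrm{EQ}_n$ or $\mathrm{DISJ}_n$, then $s\ge 2^{n/(ed)}/(nw)$.*

## 4 Tightness of the Lower Bound

We now determine the exponent of $s$ in the rank bound.

**Proof of Theorem 2.** Let $U$ be the span of the functions $[\![p_{g^{\mathrm{clf}}}\ge t]\!]$, so that $\dim U\le nw+1$. Applied to $g^{\mathrm{clf}}$, the sum in Eq. (2) places each column in the corresponding space $A_{d-1}U$. By Eq. (3), this space is contained in $V^zU$, which does not depend on the column. Therefore
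$$rk(M_C)\le(\dim V)^z\dim U\le(snw+1)^z(nw+1).$$

For the second statement we follow the construction of [5, Section 4]. Let $m=n/z$. Partition $[n]$ into $z$ blocks of size $m$, and assign $e$ blocks to each of the levels $1,\dots,d-1$. For each block $B$ and each non-empty $S\subseteq B$, place at the level of $B$ the gate
$$\Big[\!\!\Big[\ \sum_{i\in S}y_i-m\Big(\sum_{i\in S}(1-x_i)+\sum_{i\in B\setminus S}x_i+\sum_h h\Big)\ge1\ \Big]\!\!\Big],$$
where $h$ ranges over all gates at lower levels. Since $|S|\le m$, this gate outputs one exactly when $S=\{i\in B\mid x_i=1\}$, some $i\in S$ has $y_i=1$, and all lower gates output zero.

If $\mathbf x$ and $\mathbf y$ are disjoint, none of these gates is active. Otherwise, consider the lowest level with a block in which they intersect. Each such block at that level has exactly one active gate, and no other gate is active.

Let $g^{\mathrm{clf}}=[\![-\sum_h h\ge0]\!]$, where $h$ ranges over all the gates above. It is active only when no other gate is. The circuit thus computes $\mathrm{DISJ}_n$ with depth $d$, energy $e$, weight $m$ and size $s=z(2^m-1)+1\le z2^m$. Its rank is $2^{n}=(2^m)^z\ge(s/z)^z$. $\blacksquare$

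For fixed $e$ and $d$, these circuits have $nw=O(\log^2s)$, so the exponent $e(d-1)$ cannot be lowered.

**Remark 6.** An intermediate estimate in the arXiv version of [5], numbered (3) there, has exponent $(e-1)d$ for $s$. The circuits above show that this estimate is too strong when $d>e$. The inclusion-exclusion sums in [5] stop at $e-1$ gates, whereas a rejected input can activate $e$ gates in one level. Stopping at $e$ repairs that argument, and the main theorem of [5] is unaffected.

## 5 Lower Bound for Discretized Circuits

To handle real-valued gates, we replace each gate by the indicators of its non-zero values.

**Theorem 7 (Theorem 3 restated).** *Let $s,d\ge2$ and $e,w\ge1$. Every discretized circuit $C$ on $2n$ variables with size $s$, depth $d$, energy $e$ and weight $w$ satisfies $rk(M_C)\le(snw)^{ed}$.*

**Proof.** Define $\Theta$ and $V$, fix $\mathbf b$, and define $A_l$ as in Section 3. The space $V$ contains every function of a single $p_g$, because $[\![p_g=r]\!]=[\![p_g\ge r]\!]-[\![p_g\ge r+1]\!]$ for each integer $r$.

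Consider the finitely many indicators $[\![g=v]\!]$, where $g$ has level at most $l$ and $v\ne0$ is a value taken by $g$. They determine the outputs of these gates, and at most $e$ of them equal one on any input. By Fact 1, $A_l$ is spanned by products of at most $e$ of them. In place of Eq. (2), we have
$$[\![g=v]\!]=\sum_t\,[\![q_g=t]\!]\cdot[\![\varphi_g(p_g-t)=v]\!]\ \in\ A_{l-1}V.$$
Hence Eq. (3) holds again. Every column of $M_C$ lies in $V^{ed}$, whose dimension is at most $(snw)^{ed}$. $\blacksquare$

## 6 Conclusions

We have derived the inequality of Uchizawa and Abe from a count of monomials in which each complexity measure has one role. Size and weight bound the number of variables by $snw$. Energy bounds the degree added by one level, and depth is the number of such additions. The shape of the activation function plays no part, nor do the magnitudes of the weights on $\mathbf y$ and on the wires between gates.
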